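# Strong Convergence of Hilbert-valued Perturbed Subgradient Algorithms without Strict Convexity

Claude

*Autonomous unpublished manuscript*

Barty, Roy and Strugarek [BRS07] proved that a projected subgradient algorithm in a Hilbert space, perturbed by biased noises of growing variance, almost surely converges weakly. They obtained strong convergence for strongly convex costs.

We show that, for the closed loop stochastic optimization problems which motivated the algorithm, convexity alone is enough. We allow pointwise convex constraints, finitely many expectation constraints, and any information pattern satisfying a commutation condition. This condition holds for all multistage problems, and for all decentralized problems in which each decision observes some coordinates of a noise having a density. The iterates then almost surely converge in $L^q$ for every $q<2$. Under the coercivity assumption of [BRS07], they converge in $L^2$. The solution need not be unique, and no constraint qualification is required.

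Three counterexamples show that the commutation, the finite number of expectation terms and the coercivity cannot be omitted. One of them also disproves the assertion of [BRS07, Remark 3.1] that a strictly convex cost always yields strong convergence.

*Key words*: Perturbed Subgradient ; Strong Convergence ; Multistage Stochastic Programming ; Information Patterns ; Integral Functionals

*MSC Subject Classification*: Primary: 62L20; Secondary: 90C15, 93E20, 49J45

**1. Introduction** In a closed loop stochastic optimization problem, the unknown is a decision rule, that is, a square integrable function of the scenario. Weak convergence of decision rules only controls their averages. It allows the decisions to oscillate forever, at a fixed distance from the limit in almost every scenario. Since the computed rule is meant to be applied scenario by scenario, a stronger mode of convergence is desirable.

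The main theorem of [BRS07] gives almost sure weak convergence of a perturbed projected subgradient algorithm, and strong convergence if the cost is strongly convex. The same division is found in later work, such as [GP19] and [Pis26]. It is not an artifact of the proofs. Even without noise, strong convergence can fail for gradient flows [Bai78], proximal iterations [Gül91], alternating projections [Hun04] and gradient descent (see [BT26] for recent examples).

For integral functionals, there is a classical way to pass from weak to strong convergence, through Young measures or extreme points [BL72, Vis84, Bal86]. It needs a strictly convex integrand, or at least an extremality property of the limit. This generally fails for linear and piecewise linear models, whose solution sets may be flat and infinite dimensional.

We use a different property of the iterates: their projections on the solution set converge strongly. If the iterates kept oscillating, we could transfer their oscillations to a sequence of exact solutions, and this would contradict the variational inequality of the projection. The difficulty is to preserve the measurability and expectation constraints during the transfer. We do so by an induction on the information shared by groups of decisions, combined with a finite dimensional correction.

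Section 2 gathers four lemmas. The convergence theorem is proved in subsection 3.2, compared with the literature in subsection 3.3, and applied in subsection 3.4. Section 4 contains the counterexamples.

## 2. Auxiliary lemmas

Throughout, $X$ is a real Hilbert space, $f:X\to\mathbb R$ is convex and continuous, and $X^f\subset X$ is closed and convex. The set $S$ of minimizers of $f$ over $X^f$ is assumed nonempty, and $f_S$ is the optimal value. We write $\Pi$ for projections and $\rightharpoonup$ for weak convergence. Hilbert-valued random variables are strongly measurable, hence almost surely separably valued.

The first two lemmas are standard.

**Lemma 2.1** *Let $(\mathcal F_t)$ be a filtration. Let $\zeta_t$ be Hilbert-valued and $R_t$ nonnegative, both $\mathcal F_{t+1}$-measurable.*

*(i) If $\mathbb E(\zeta_t|\mathcal F_t)=0$ and $\sum_t\mathbb E(\|\zeta_t\|^2|\mathcal F_t)<\infty$ a.s., then $\sum_t\zeta_t$ converges strongly a.s.*

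*(ii) If $\sum_t\mathbb E(R_t|\mathcal F_t)<\infty$ a.s., then $\sum_tR_t<\infty$ a.s.*

Proof. Fix an integer $K$. Multiply the term of index $t$ by the indicator of the $\mathcal F_t$-measurable event on which the series in the hypothesis, summed up to $t$, is at most $K$. In case (i) we obtain a Hilbert-valued martingale bounded in $L^2$, which converges a.s. (see [Mé82]). In case (ii) we obtain a series of expectation at most $K$. Almost surely, no term is modified when $K$ is large enough. □

**Definition 2.1 (Anchored sequence)** *A sequence $(u_n)\subset X^f$ is* anchored at $\bar u$ *if it is bounded, $f(u_n)\to f_S$, and $\Pi_S(u_n)\to\bar u$ strongly.*

**Lemma 2.2** *If $(u_n)$ is anchored at $\bar u$, then $u_n\rightharpoonup\bar u\in S$, and every bounded sequence $(z_n)\subset S$ satisfies*
$$\limsup_{n\to\infty}\,\langle u_n-\bar u,z_n-\bar u\rangle\le0.\tag{1}$$

Proof. Inequality (1) follows from $\langle u_n-\Pi_S(u_n),z_n-\Pi_S(u_n)\rangle\le0$. Any weak cluster point $z$ of $(u_n)$ lies in $S$, by weak lower semicontinuity. Taking $z_n=z$ in (1) gives $\|z-\bar u\|^2\le0$. □

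Now let $(\Xi,\mathcal G,\mu)$ be a probability space of scenarios. We write $\|\cdot\|_q$ for the norm of $L^q(\mu)$ and $\|\cdot\|$ for $\|\cdot\|_2$.

**Definition 2.2 (Commuting pattern)** *Sub-$\sigma$-fields $\mathcal G_1,\dots,\mathcal G_p$ of $\mathcal G$ form a* commuting pattern *if there is a probability $\nu$ on $\mathcal G$ such that $\mu\ll\nu$ and the operators $\mathbb E_\nu(\cdot|\mathcal G_k)$ commute pairwise.*

In that case we add the $\nu$-null sets of $\mathcal G$ to each $\mathcal G_k$, which does not change $L^2(\mathcal G_k,\mu)$. For $I\subset\{1,\dots,p\}$ we put $\mathcal G_I=\bigcap_{k\in I}\mathcal G_k$, with $\mathcal G_\emptyset=\mathcal G$.

Given a $\sigma$-field $\mathcal H\subset\mathcal G$, call a bounded sequence $(g_n)$ of $L^2(\mu)$, scalar or vector-valued, *$\mathcal H$-null* if $1_{A_n}g_n\rightharpoonup0$ for every sequence $(A_n)\subset\mathcal H$. We need two observations.

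- If $(g_n)$ is $\mathcal H$-null and $\theta_n:\Xi\to[0,1]$ is $\mathcal H$-measurable, then $\theta_ng_n\rightharpoonup0$. Indeed, write $\theta_n=\int_0^11_{\{\theta_n>s\}}ds$ and use dominated convergence in $s$.
- A $\mathcal G$-null sequence tends to $0$ in $L^1$. Indeed, take for $A_n$ the set where a given coordinate of $g_n$ is positive, and then its complement.

**Lemma 2.3** *Let the pattern be commuting and let $k\notin I$. If a sequence $(g_n)$ of real $\mathcal G_k$-measurable functions is $\mathcal G_{I\cup\{k\}}$-null, then it is $\mathcal G_I$-null.*

Proof. Let $D_k=\mathbb E_\nu(d\mu/d\nu\,|\,\mathcal G_k)$, and let $\mu_k=D_k\nu$, a probability on $\mathcal G$. The measures $\mu_k$ and $\mu$ agree on $\mathcal G_k$. Hence $(g_n)$ is bounded in $L^2(\mu_k)$. Moreover $\mu(D_k=0)=0$, so that $\mu\ll\mu_k$.

Let $(A_n)\subset\mathcal G_I$, $B\in\mathcal G_I$ and $B'\in\mathcal G_k$, and put $\theta_n=\mathbb E_\nu(1_{A_n\cap B}|\mathcal G_k)$. By commutation, $\mathbb E_\nu(\theta_n|\mathcal G_i)=\theta_n$ for all $i\in I$. Thus $\theta_n$ is $\mathcal G_{I\cup\{k\}}$-measurable, and
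$$\int 1_{A_n}g_n1_{B\cap B'}\,d\mu_k=\int\theta_ng_n1_{B'}D_k\,d\nu=\int\theta_ng_n1_{B'}\,d\mu\longrightarrow0 .$$
The functions $1_{B\cap B'}$ span a dense subspace of $L^2(\mathcal G_I\vee\mathcal G_k,\mu_k)$, and this space contains $1_{A_n}g_n$. Therefore $1_{A_n}g_n\rightharpoonup0$ in $L^2(\mu_k)$.

It follows that $\int1_{A_n}g_n\psi\,d\mu\to0$ whenever $\psi$ and $\psi\,d\mu/d\mu_k$ are bounded. Such functions $\psi$ are dense in $L^2(\mu)$, which gives the result. □

By a *convex integral functional* on $X=L^2(\mu;\mathbb R^p)$ we mean a continuous mapping
$$F(x)=\int j(x(\xi),\xi)\,\mu(d\xi),$$
where $j:\mathbb R^p\times\Xi\to\mathbb R$ is measurable, convex in its first argument, and the integral converges absolutely for every $x\in X$. *Centering at $\bar u\in X$* means replacing $j(u,\xi)$ by $j(\bar u(\xi)+u,\xi)-j(\bar u(\xi),\xi)$. After centering, $j(0,\cdot)=0$, and so
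$$F(x)=F(1_Ax)+F(1_{A^c}x)\qquad(x\in X,\ A\in\mathcal G).\tag{2}$$

The last lemma uses the disjointification technique of [KP62].

**Lemma 2.4** *Let $F$ be a convex integral functional which is coercive, i.e., $F(x)\to+\infty$ as $\|x\|\to\infty$. Let $u_n,\bar u\in X$ satisfy $\|u_n-\bar u\|_1\to0$ and $F(u_n)\to F(\bar u)$. Then $\|u_n-\bar u\|\to0$.*

Proof. Center at $\bar u$, and suppose that $\|u_n\|\ge c>0$ along a subsequence. Put $a_n=\|u_n\|_1^{1/2}$ and $B_n=\{|u_n|>a_n\}$. Then $\mu(B_n)\le a_n\to0$ and $\|1_{B_n^c}u_n\|\le a_n$. By absolute continuity of the integral, a further extraction ensures that $\|1_{B_l}u_n\|\le2^{-l}$ for all $n<l$.

The sets $A_n=B_n\setminus\bigcup_{l>n}B_l$ are disjoint, and $\|1_{A_n^c}u_n\|\le a_n+2^{-n}\to0$. By (2) and the continuity of $F$ at $0$, we get $F(1_{A_n}u_n)\to0$. After a last extraction, $F(1_{A_n}u_n)\le2^{-n}$ and $\|1_{A_n}u_n\|\ge c/2$ for all $n\geq1$.

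The function $y_N=\sum_{n=1}^N1_{A_n}u_n$ then satisfies $F(y_N)\le1$ by (2), whereas $\|y_N\|^2\ge Nc^2/4$. This contradicts coercivity. □

## 3. Minimization Problems

**3.1 Algorithm** Consider the problem
$$\min_{x\in X^f}f(x).\tag{3}$$
The iteration below is that of [BRS07]. It runs on a probability space $(\Omega,\mathcal A,\mathbb P)$ with a filtration $(\mathcal F_t)$. "Almost surely" always refers to $\mathbb P$, and not to the law $\mu$ of the scenarios.

**Algorithm 3.1** *Start from $x_0\in X^f$. At step $t$, given $v_t\in\partial f(x_t)$, a perturbation $w_t$ and a stepsize $\gamma_t\geq0$, set*
$$x_{t+1}=\Pi_{X^f}\big(x_t+\gamma_t(w_t-v_t)\big).$$

**Definition 3.1 (Closed loop problem)** *Problem* (3) *is a* closed loop problem *if $X=L^2(\mu;\mathbb R^p)$ and*
$$f=f_0+G(f_1,\dots,f_r),\qquad X^f=\{x\in X_c\cap X_v:\ f_i(x)\le\bar f_i,\ 1\le i\le r\},\tag{4}$$
*where:*

- *$r\ge0$ is finite, $f_0,\dots,f_r$ are convex integral functionals with integrands $j_0,\dots,j_r$, and $\bar f_i\in\mathbb R\cup\{+\infty\}$,*
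- *$G:\mathbb R^r\to\mathbb R$ is convex and nondecreasing in each variable,*
- *$X_c=\{x:\ x(\xi)\in C(\xi)\ \mu\text{-a.e.}\}$, for closed convex sets $C(\xi)\subset\mathbb R^p$,*
- *$X_v=\{x=(x^1,\dots,x^p):\ x^k\in L^2(\mathcal G_k,\mu)\text{ for all }k\}$, for $\sigma$-fields $\mathcal G_k\subset\mathcal G$, called the information pattern.*

The basic case is $r=0$, where $f=f_0$ is an expected cost.

**3.2 Convergence Proof**

**Theorem 3.1** *(i) Assume that $f$ is convex and continuous, and that $S\neq\emptyset$.*

*(ii) Assume that $x_t$, $v_t$ and $\gamma_t$ are $\mathcal F_t$-measurable.*

*(iii) Assume that $\|v_t\|\le a_1\|x_t\|+a_2$ for some constants $a_1,a_2$.*

*(iv) Assume that there are nonnegative $\mathcal F_t$-measurable variables $\eta_t,\sigma_t$ such that*
$$\|\mathbb E(w_t|\mathcal F_t)\|\le\eta_t(1+\|x_t\|),\qquad\mathbb E(\|w_t\|^2|\mathcal F_t)\le\sigma_t^2(1+\|x_t\|^2).$$

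*(v) Assume that, almost surely,*
$$\sum_t\gamma_t=+\infty,\qquad\sum_t\gamma_t^2(1+\sigma_t^2)<+\infty,\qquad\sum_t\gamma_t\eta_t<+\infty .$$

*Then, almost surely, $(x_t)$ is anchored at a random point $x_\infty\in S$. In particular, $f(x_t)\to f_S$ and $x_t\rightharpoonup x_\infty$.*

*(vi) If moreover* (3) *is a closed loop problem with a commuting pattern, then almost surely*
$$\|x_t-x_\infty\|_q\to0\qquad\text{for all }q\in[1,2).$$

*(vii) If, in addition to (vi), either $f_0$ is coercive, or there is $g\in L^2(\mu)$ such that $|x|\le g$ for all $x\in X^f$, then $x_t\to x_\infty$ strongly in $X$, almost surely.*

Points (vi) and (vii) rest on the following deterministic statement.

**Proposition 3.1 (Anchored sequences do not oscillate)** *In a closed loop problem with a commuting pattern, let $(u_n)$ be anchored at $\bar u$. Then $u_n\to\bar u$ in $L^q$ for all $q\in[1,2)$. Under either condition of (vii), $u_n\to\bar u$ in $L^2$.*

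Proof. Translate the problem by $\bar u\in X_v$, center each $f_i$, and shift $G$ and the bounds $\bar f_i$ accordingly. The form (4) is preserved. We may thus assume that $\bar u=0\in S$ and $j_i(0,\cdot)=0$. By Lemma 2.2, $u_n\rightharpoonup0$.

We prove, by decreasing induction on the cardinality of $I\subset\{1,\dots,p\}$, that $(u_n)$ is $\mathcal G_I$-null. Assume that it is $\mathcal G_{I\cup\{k\}}$-null for every $k\notin I$. This assumption is empty when $I=\{1,\dots,p\}$.

Let $(A_n)\subset\mathcal G_I$, and let $z$ be a weak cluster point of $(1_{A_n}u_n)$. We have to show that $z=0$. Along a subsequence, which is still anchored at $0$,
$$1_{A_n}u_n\rightharpoonup z,\qquad1_{A_n^c}u_n\rightharpoonup-z,\qquad1_{A_n}\rightharpoonup\theta,\qquad\min(f_i(u_n),1)\to b_i\quad(0\le i\le r).\tag{5}$$
Here $\theta$ is $\mathcal G_I$-measurable with values in $[0,1]$, and $b_i\in[0,1]$ by weak lower semicontinuity of $f_i$.

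*Step 1: a sufficient condition for optimality.* Since $u_n$ is feasible, $b_i\le\bar f_i$ for $i\ge1$. Since $G$ is nondecreasing and continuous,
$$b_0+G(b_1,\dots,b_r)\le\lim_n f(u_n)=f_S .$$
Using the monotonicity of $G$ again, we obtain
$$x\in X_c\cap X_v\ \text{ and }\ f_i(x)\le b_i\ \ (0\le i\le r)\quad\Longrightarrow\quad x\in S.\tag{6}$$

*Step 2: pointwise and measurability constraints.* As $0\in C(\xi)$ a.e., both $1_{A_n}u_n$ and $1_{A_n^c}u_n$ belong to $X_c$. This set is closed and convex, so it contains $z$ and $-z$.

For $k\notin I$, Lemma 2.3 and the induction hypothesis give $z^k=0$. For $k\in I$, we have $\mathcal G_I\subset\mathcal G_k$, so $1_{A_n}u_n^k$ and its weak limit $z^k$ belong to $L^2(\mathcal G_k,\mu)$. Consequently,
$$\phi z\in X_c\cap X_v\quad\text{for every $\mathcal G_I$-measurable }\phi:\Xi\to[-1,1].\tag{7}$$

*Step 3: functionals with $b_i=0$ are linear along $z$.* Let $Z=\{i:\ b_i=0\}$. For $i\in Z$ we have $f_i(u_n)\to0$. By (2), (5) and weak lower semicontinuity,
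$$f_i(z)+f_i(-z)\le\lim_n\big(f_i(1_{A_n}u_n)+f_i(1_{A_n^c}u_n)\big)=0 .$$
The integrand $j_i(z(\xi),\xi)+j_i(-z(\xi),\xi)$ is nonnegative by convexity, so it vanishes a.e. A convex function on $[-1,1]$ which vanishes at $0$ and takes opposite values at $\pm1$ is linear. Hence, for $|\phi|\le1$ and $i\in Z$,
$$f_i(\phi z)=T_i\phi,\qquad\text{where}\quad T_i\phi:=\int\phi(\xi)\,j_i(z(\xi),\xi)\,\mu(d\xi).\tag{8}$$

*Step 4: construction of oscillating solutions.* The linear mapping $T=(T_i)_{i\in Z}$, defined on $L^\infty(\mathcal G_I,\mu)$, has a finite dimensional range. It therefore has a bounded linear right inverse $T^{-}$ on that range.

The functions $1_{A_n}-\theta$ are bounded by $1$ and tend weakly to $0$, and each $j_i(z(\cdot),\cdot)$ is integrable. Thus $T(1_{A_n}-\theta)\to0$. Define
$$\chi_n=T^{-}T(1_{A_n}-\theta),\qquad\phi_n=1_{A_n}-\theta-\chi_n .$$
Then $\|\chi_n\|_\infty\to0$, $T\phi_n=0$, and $|\phi_n|\le2$ for large $n$.

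For $i\notin Z$ we have $f_i(0)=0<b_i$. By continuity, there is $\varepsilon\in(0,1/2]$ such that $f_i(x)\le b_i$ for all $i\notin Z$ and all $x$ with $\|x\|\le2\varepsilon\|z\|$. By (6), (7) and (8), the bounded sequence $z_n=\varepsilon\phi_nz$ lies in $S$ for large $n$. On the other hand,
$$\langle u_n,z_n\rangle=\varepsilon\big(\langle1_{A_n}u_n,z\rangle-\langle u_n,\theta z\rangle-\langle u_n,\chi_nz\rangle\big)\longrightarrow\varepsilon\|z\|^2 .$$
Inequality (1) forces $z=0$, which completes the induction.

*Step 5: conclusion.* The case $I=\emptyset$ gives $\|u_n\|_1\to0$. For $1\le q<2$, Hölder's inequality yields $\|u_n\|_q\le\|u_n\|_1^{2/q-1}\|u_n\|^{2-2/q}\to0$.

If $|u_n|\le g\in L^2$, then $\|u_n\|\to0$ by dominated convergence. Suppose finally that $f_0$ is coercive. Both $f_0$ and $G(f_1,\dots,f_r)$ are convex and continuous, hence weakly lower semicontinuous. Along $(u_n)$, their sum converges to its value at $0$. Therefore $f_0(u_n)\to f_0(0)$, and Lemma 2.4 applies. □

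Proof of Theorem 3.1. By Lemma 2.2 and Proposition 3.1, applied to each trajectory, it is enough to show that $(x_t)$ is a.s. anchored. The noise $w_t$ is not assumed to be $\mathcal F_{t+1}$-measurable, so we introduce
$$\bar w_t=\mathbb E(w_t|\mathcal F_t),\qquad\tilde w_t=\mathbb E(w_t|\mathcal F_{t+1})-\bar w_t,\qquad R_t=\gamma_t^2\,\mathbb E(\|w_t-v_t\|^2|\mathcal F_{t+1}).$$
Then $\mathbb E(\tilde w_t|\mathcal F_t)=0$ and $\mathbb E(\|\tilde w_t\|^2|\mathcal F_t)\le\sigma_t^2(1+\|x_t\|^2)$.

Fix $y\in X^f$. Use the nonexpansiveness of the projection and the subgradient inequality, and then condition on $\mathcal F_{t+1}$. Almost surely,
$$\|x_{t+1}-y\|^2\le\|x_t-y\|^2-2\gamma_t\big(f(x_t)-f(y)\big)+2\gamma_t\langle\tilde w_t+\bar w_t,x_t-y\rangle+R_t.\tag{9}$$
Fix $x^*\in S$ and put $\pi_t=\Pi_S(x_t)$. Some separable set $Y\subset X^f$ contains $x^*$ and, a.s., all the $x_t$ and $\pi_t$. By continuity in $y$, (9) holds a.s. for all $t$ and all $y\in Y$ simultaneously.

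*Boundedness.* Let $V_t=1+\|x_t-x^*\|^2$. From (9) and $\log s\le s-1$,
$$\log V_{t+1}-\log V_t\le\frac{2\gamma_t\langle\tilde w_t,x_t-x^*\rangle}{V_t}+\frac{2\gamma_t\|\bar w_t\|}{\sqrt{V_t}}+\frac{R_t}{V_t}.$$
For some constant $K$, the first term on the right is a martingale increment of conditional variance at most $K\gamma_t^2\sigma_t^2$. The second is at most $K\gamma_t\eta_t$. The third has conditional mean at most $K\gamma_t^2(1+\sigma_t^2)$. By (v) and Lemma 2.1, the three series converge. Hence $(x_t)$ is a.s. bounded. So are $(\pi_t)$, $(v_t)$ and the gaps $g_t:=f(x_t)-f_S\le\|v_t\|\,\|x_t-x^*\|$.

*A pathwise inequality.* Since $(x_t)$ is bounded, Lemma 2.1 and (v) show that the series
$$\sum_t\gamma_t(\tilde w_t+\bar w_t),\qquad\sum_t\gamma_t\langle\tilde w_t+\bar w_t,x_t\rangle,\qquad\sum_tR_t$$
converge a.s., the first one strongly in $X$. Fix a trajectory on which all this holds. Summing (9), we find numbers $\delta_t\to0$ such that, for all $s\ge t$ and $y\in\{x^*,x_t,\pi_t\}$,
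$$\|x_s-y\|^2+2\sum_{k=t}^{s-1}\gamma_k\big(f(x_k)-f(y)\big)\le\|x_t-y\|^2+\delta_t.\tag{10}$$

*Convergence of the values.* The choice $y=x^*$ gives $\sum_k\gamma_kg_k<\infty$. Let $\varepsilon>0$, and let $s(t)$ be the first index $s\ge t$ with $g_s\le\varepsilon$. It exists because $\sum_k\gamma_k=\infty$. The choice $y=x_t$ gives
$$\|x_{s(t)}-x_t\|^2\le2g_t\sum_{k=t}^{s(t)-1}\gamma_k+\delta_t\le\frac{2g_t}{\varepsilon}\sum_{k\ge t}\gamma_kg_k+\delta_t\longrightarrow0 .$$
Since $g_t\le\varepsilon+\|v_t\|\,\|x_{s(t)}-x_t\|$ and $\varepsilon$ is arbitrary, $g_t\to0$.

*Convergence of the projections.* Let $d_t=\|x_t-\pi_t\|$. The projection inequality and the choice $y=\pi_t$ give, for $s\ge t$,
$$d_s^2+\|\pi_s-\pi_t\|^2\le\|x_s-\pi_t\|^2\le d_t^2+\delta_t .$$
Thus $\limsup d_t\le\liminf d_t$, so $(d_t)$ converges. The same inequality then shows that $(\pi_t)$ is a Cauchy sequence. □

**Remark 3.1 (Role of the projections)** *Weak convergence and convergence of the values would not be enough in Proposition 3.1. For $p=1$ and $j_0(u,\xi)=(|u|-1)_+^2$, a sequence of independent random signs consists of minimizers and tends weakly to $0$, but has no limit in $L^1$.*

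**Remark 3.2 (Other algorithms)** *Let $(u_n)\subset X^f$ be a minimizing sequence such that $\|u_n-z\|$ is nonincreasing for each $z\in S$. The last step above, with $\delta_t=0$, shows that it is anchored. Proposition 3.1 therefore also covers the proximal point method and the projected gradient method, under their usual stepsize conditions.*

**3.3 Comparison with existing results** Theorem 3.1 contains Theorem 3.1 of [BRS07], where the continuity of $f$ is used implicitly. The constant $\kappa$ of that paper is absorbed in $\gamma_t$ and $w_t$. Its conditions (2), (4a), (4b) and (5) then imply (iii)–(v), with $\sigma_t^2$ proportional to $1+1/\epsilon_t$. Its strongly convex case follows from $f(x_t)\to f_S$. Its first moment condition (4c) is not needed, and coercivity is not needed before point (vii).

The general part of our theorem relies on familiar quasi-Fejér arguments (see [AIS98, CP15, CM25]). The idea of following the projections on the solution set goes back to [BB76]. Our contribution lies in points (vi) and (vii), which to our knowledge are new even when $w_t=0$.

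Earlier strong convergence results for stochastic iterations of this kind assume strong convexity [BRS07, GP19], strong convexity or local compactness [Pis26], or a regularity property such as demiregularity [CP15]. Others modify the dynamics, by a Tikhonov term [MFA24] or a Halpern step [CF26]. The classical deterministic criteria require an even cost, a solution set with nonempty interior, or compactness; see [Bru75, PS10]. A closed loop problem need not have any of these properties. The recent results on stepsizes [NNNM26] and on almost sure rates [OPW26] address other questions, and we do not improve on them.

The results closest to Proposition 3.1 are those of [BL72, Vis84, Bal86]. They apply to general weakly convergent sequences, so by Remark 3.1 they cannot dispense with strict convexity or extremality. The change of measure in Definition 2.2 is inspired by the absolutely continuous information of [MW85] and the static reduction of [Wit88].

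**3.4 Application to closed loop problems** Definition 2.2 is easily checked in the two main situations.

- *Multistage problems.* If $\mathcal G_1\subset\dots\subset\mathcal G_p$, the tower property gives commutation with $\nu=\mu$. The law of the scenario is arbitrary. Vector decisions are obtained by repeating a $\sigma$-field.
- *Decentralized problems.* Let $\Xi=\mathbb R^m$, and let each $\mathcal G_k$ be generated by an arbitrary subset of the coordinates. Suppose that $\mu$ is absolutely continuous with respect to a product probability $\nu$, as it is when $\mu$ has a density. Commutation follows from Fubini's theorem. This covers delayed observations and limited memory.

The functionals $f_1,\dots,f_r$ allow for moment constraints, and for the worst of finitely many expected costs. They also allow for conditional value-at-risk constraints, written with an additional deterministic decision.

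In either situation, take $r=0$ and the assumptions (i)–(vi) of [BRS07, Theorem 3.1]. These include coercivity, so the iterates converge strongly, and *the strong convexity assumption of that theorem is not needed for strong convergence*. This applies to the kernel algorithm of [BRS07, subsection 3.4] whenever its perturbations satisfy (iv) and (v). The second condition in (vii) gives strong convergence for every feasible multistage linear program with bounded decisions and square integrable cost coefficients.

## 4. Counterexamples

**4.1 Construction** Following an idea of [Bai78] and [Hun04], we move a point from each basis vector $e_n$ of $\ell^2$ to the next one by finer and finer rotations. We then realize this motion within the various structures of Definition 3.1.

Write each integer $m\ge1$ as $m=2^n-2+i$, with $n=n(m)\ge1$ and $1\le i\le2^n$. Put $\psi_m=i\pi/2^{n+1}$, $\rho_0=1$, $z_0=e_1$, and
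$$\rho_m=\rho_{m-1}\cos\frac{\pi}{2^{n+1}},\qquad z_m=\rho_m(\cos\psi_m\,e_n+\sin\psi_m\,e_{n+1}),\qquad c_m=\sin\psi_m\,e_n-\cos\psi_m\,e_{n+1}.$$
Since $\sum_n2^n4^{-n}<\infty$, the radii $\rho_m$ decrease to some $\rho_\infty>0$. We have $\langle c_m,z_m\rangle=0$ and
$$z_{m-1}=z_m+\rho_{m-1}\sin(\pi/2^{n+1})\,c_m .$$
Also, $z_{m-1}=\rho_{m-1}e_n$ when $m=2^n-1$.

Let $\Sigma_m$ be the segment $[z_{m-1},z_m]$. Its points have norm at most $1$, and their coordinates are nonnegative and supported by $\{n,n+1\}$.

For $l\le m$ we have $\langle c_l,z_m\rangle\le0$. Indeed, if $n(l)=n(m)$, this number equals $\rho_m\sin(\psi_l-\psi_m)$. If $n(l)<n(m)$, the coordinate of index $n(l)$ of $z_m$ vanishes. Consequently,
$$\langle c_l,h\rangle\le0\quad(l<m),\qquad\langle c_m,h\rangle\ge0,\qquad\text{for all }h\in\Sigma_m.\tag{11}$$
Finally, put $\alpha_m=2^{-m^3}$ and $\bar\alpha_m=\sum_{l>m}16^l\alpha_l$. Each term of this series is at most half the previous one, so
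$$\bar\alpha_m/\alpha_m\le2^{4+m-3m^2}.\tag{12}$$

**Lemma 4.1** *Let $f$ be convex with an $L$-Lipschitz gradient. Let $J_m:\Sigma_m\to X^f$ be $K$-Lipschitz mappings, and let $(\omega_m)$ be a summable sequence with $\|J_mz_m-J_{m+1}z_m\|\le\omega_m$. Assume that, for all $h\in\Sigma_m$ and $\gamma\in(0,1]$, the point $h^+=h-\gamma\alpha_m\langle c_m,h\rangle c_m\in\Sigma_m$ satisfies*
$$\big\|J_mh^+-\Pi_{X^f}\big(J_mh-\gamma\nabla f(J_mh)\big)\big\|\le K\gamma\bar\alpha_m+\omega_m\|h^+-h\|.\tag{13}$$
*Then there is an integer $M$ with the following property. Run Algorithm 3.1 from $x_0=J_Mz_{M-1}$, with $w_t=0$, $0<\gamma_t\le\min(1,2/L)$ and $\sum_t\gamma_t=\infty$. Then there are times $t_m\to\infty$ such that*
$$\|x_{t_m}-J_mz_{m-1}\|\le\rho_\infty/4\qquad(m\ge M).\tag{14}$$

Proof. Put $t_M=0$. Let $t_{m+1}$ be the first time such that $\sum_{t_m\le t<t_{m+1}}\gamma_t\ge m/\alpha_m$. This sum is at most $2m/\alpha_m$.

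During this block, iterate $h\mapsto h^+$ from $z_{m-1}$, with the steps $\gamma_t$. Each step multiplies $h-z_m$ by $1-\gamma_t\alpha_m$. The total displacement is thus at most $1$, and the final point is within $e^{-m}$ of $z_m$.

For $\gamma\le2/L$, the mapping $x\mapsto\Pi_{X^f}(x-\gamma\nabla f(x))$ is nonexpansive, because $\nabla f$ is $1/L$-cocoercive [BC17, Corollary 18.17]. Summing (13) over the block, we see that $E_m=\|x_{t_m}-J_mz_{m-1}\|$ satisfies
$$E_{m+1}\le E_m+2Km\,\bar\alpha_m/\alpha_m+Ke^{-m}+2\omega_m .$$
These increments do not depend on the stepsizes, and they are summable by (12). Since $E_M=0$, it is enough to take $M$ large. □

**4.2 Nonconvergence Proof**

**Theorem 4.1 (Counterexamples)** *There are three problems on spaces $X=L^2(\mu;\mathbb R^p)$, each with a convex cost having a Lipschitz gradient and with $0\in S$, such that the following holds. For suitable $x_0\in X^f$ and $\bar\gamma>0$, run Algorithm 3.1 with $w_t=0$ and any stepsizes in $(0,\bar\gamma]$ with $\sum_t\gamma_t=\infty$.*

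*(a) The first problem is unconstrained, and $f$ is strictly convex and coercive. It has the form* (4)*, with $p=1$ and $f_0$ coercive, except that $r$ is countably infinite. The iterates do not converge in $L^1$.*

*(b) The second is a closed loop problem with $r=0$, $f_0$ coercive, $X^f=X_v$, and only two distinct information fields. The iterates do not converge in $L^1$.*

*(c) The third is a two-stage closed loop problem with $r=0$, $p=2$, $\mathcal G_1$ trivial and $\mathcal G_2=\mathcal G$. The iterates do not converge in $L^2$.*

With $\gamma_t=\bar\gamma/(t+1)$, assumptions (i)–(v) hold in all three cases. So (vi) fails without the finiteness of $r$, or without commutation, and its range $q<2$ cannot be enlarged. Example (a) satisfies assumptions (i)–(vi) of [BRS07, Theorem 3.1], and therefore contradicts Remark 3.1 of that paper.

Proof. *(a)* Let $\Xi=\{-1,1\}^{\mathbb N^*}$ carry independent uniform signs $\xi_n$. The mapping $Jh=\sum_nh_n\xi_n$ is a linear isometry from $\ell^2$ into $X=L^2(\mu)$. Complete $(\xi_n)$ into an orthonormal basis $(\phi_i)$. Put $\beta_i=\alpha_{2^{n+1}}$ if $\phi_i=\xi_n$, and $\beta_i=1$ otherwise. Define
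$$f(x)=\frac12\int(|x|-2)_+^2\,d\mu+\frac12\sum_l\alpha_l\langle Jc_l,x\rangle_+^2+\frac12\sum_i\beta_i\langle\phi_i,x\rangle^2 .$$
The first term is coercive, the last is strictly convex, and the gradient is Lipschitz. Since $s^2=s_+^2+(-s)_+^2$, both series are sums of nondecreasing convex functions of linear integral functionals.

Let $h\in\Sigma_m$ and $n=n(m)$, and consider the gradients of the three terms at $Jh$. The first vanishes, because $|Jh|\le\sqrt2$. By (11), the second is within $\bar\alpha_m$ of $\alpha_m\langle c_m,h\rangle Jc_m$. The third has norm at most $\alpha_{2^{n+1}}\le\bar\alpha_m$, because $m<2^{n+1}$. Hence Lemma 4.1 applies with $J_m=J$, $K=2$ and $\omega_m=0$.

We have $|Je_n|=1$ pointwise. So, for $n\ne n'$ and $\rho,\rho'\ge\rho_\infty$,
$$\|\rho Je_n-\rho'Je_{n'}\|_1\ge\langle\rho Je_n-\rho'Je_{n'},Je_n\rangle\ge\rho_\infty.\tag{15}$$
Together with (14) for $m=2^n-1$, this shows that $(x_t)$ is not a Cauchy sequence in $L^1$.

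*(b)* A scenario now consists of the signs $\xi=(\xi_n)$ and of an independent integer $N\geq1$, with $\mu(N=n)=2^{-n}$. Let $\xi'$ be obtained from $\xi$ by reversing the signs of indices $N$ and $N+1$. Then $\xi'$ is also uniform and independent of $N$.

Take $p=4$. The decisions $(x^1,x^2)$ observe $\xi$, and the decisions $(x^3,x^4)$ observe $\xi'$. Put $\mathbf b_n=(1,0)$ for odd $n$ and $\mathbf b_n=(0,1)$ for even $n$, and define a linear isometry from $\ell^2$ into $X_v$ by
$$Jh=\frac1{\sqrt2}\sum_nh_n\,(\xi_n\mathbf b_n,\ \xi_n'\mathbf b_n).$$
If $h$ is supported by two consecutive indices, then $|Jh|=\|h\|$ pointwise. Moreover, for finitely supported $h$,
$$Jc_l\cdot Jh=\langle c_l,h\rangle\qquad\text{on the event }\{N=n(l)\}.\tag{16}$$
Indeed, $\xi_i\xi_k+\xi_i'\xi_k'=0$ for $i\in\{N,N+1\}$ and $k\notin\{N,N+1\}$, while $\mathbf b_N\cdot\mathbf b_{N+1}=0$.

Let $f=f_0$ have the integrand
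$$j_0(u,\cdot)=\frac12(|u|-1)_+^2+\frac12\sum_l2^{n(l)}\alpha_l\,1_{\{N=n(l)\}}\,(Jc_l\cdot u)_+^2 .$$
This cost is coercive. Its gradient is Lipschitz, since $|Jc_l|=1$ and $\sum_l2^{n(l)}\alpha_l<\infty$. For $h\in\Sigma_m$, (11) and (16) give
$$\nabla f(Jh)=\sum_{l\ge m}2^{n(l)}\alpha_l\langle c_l,h\rangle_+1_{\{N=n(l)\}}Jc_l .$$
The projection on $X_v$ conditions the first two components on $\xi$ and the last two on $\xi'$. Each of $\xi$ and $\xi'$ is independent of $N$, so
$$\Pi_{X_v}\nabla f(Jh)=\sum_{l\ge m}\alpha_l\langle c_l,h\rangle_+Jc_l .$$
Lemma 4.1 thus applies with $J_m=J$, $K=1$ and $\omega_m=0$. Inequality (15) still holds, and we conclude as in (a).

*(c)* Let $\Xi=\mathbb N^*$ and $\mu(\{n\})=2^{-n}$. Put $\delta_n=2^{-n}$ and $\epsilon_n=2^{-n(n+1)/2}$, so that $\epsilon_n\delta_n=2\epsilon_{n+1}$. For $x\in X$, write $y_n=2^{-n/2}x^2(n)$. The pointwise constraints are
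$$y_n\le x^1(n)/\epsilon_n\qquad(n\ge1).$$
The cost is $f=\frac12\sum_m\alpha_m(\ell_m)_+^2$, where, with $n=n(m)$,
$$\ell_m(x)=\sin\psi_m\Big(\frac{x^1(n+1)}{\epsilon_n}-\delta_n\Big)-\cos\psi_m\;y_{n+1}.$$
Each term involves a single scenario, and each scenario occurs in finitely many terms. We have $\ell_m(0)\le0$ and $\|\nabla\ell_m\|\le2^{(n+1)^2/2}\le4^m$, because $m\ge2^n-1$. Hence $f$ is a convex integral functional with a Lipschitz gradient, and $0\in S$. The terms of index $l>m$ contribute at most $\bar\alpha_m\|x\|$ to $\|\nabla f(x)\|$.

On $X_v$, the decision $x^1$ is a constant $a$, and $x\mapsto(a,y)$ identifies $X_v$ isometrically with $\mathbb R\times\ell^2$. Since $\Pi_{X^f}=\Pi_{X^f}\circ\Pi_{X_v}$, we may compute gradients in this space. For $h\in\Sigma_m$ and $n=n(m)$, define
$$J_mh=(a,y)=\big(\epsilon_n(h_n+\delta_n),\ h+\delta_ne_n\big).$$
This mapping is $2$-Lipschitz, and it satisfies
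$$\|J_mh\|\le2,\qquad\|J_mh-(0,h)\|\le3\delta_n,\qquad2\epsilon_{n+1}\le a\le2\epsilon_n .\tag{17}$$
The point $J_mh$ is feasible. Constraint $n$ holds with equality, constraint $n+1$ holds because $y_{n+1}\le1\le a/\epsilon_{n+1}$, and the other coordinates of $y$ vanish.

If $n(l)=n$, then $\ell_l(J_mh)=\langle c_l,h\rangle$. If $k=n(l)<n$, then $a\le2\epsilon_{k+1}=\epsilon_k\delta_k$ and $y\ge0$, so $\ell_l(J_mh)\le0$. In view of (11), the terms of index $l<m$ do not contribute to the gradient.

Let $\lambda=\gamma\alpha_m\langle c_m,h\rangle=\|h^+-h\|$, and let $\mathbf n=(-1/\epsilon_n,e_n)$ be the outer normal of constraint $n$. The gradient of $\ell_m$ in $X_v$ equals $(0,c_m)-\sin\psi_m\,\mathbf n$. Up to an error of norm at most $2\gamma\bar\alpha_m$, the gradient step from $J_mh$ therefore leads to
$$J_mh-\lambda(0,c_m)+\lambda\sin\psi_m\,\mathbf n=\big(J_mh^++\lambda\sin\psi_m\,\mathbf n\big)+(\epsilon_n\lambda\sin\psi_m,\,0).$$
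Constraint $n$ is active at the feasible point $J_mh^+$, so the first term on the right has projection $J_mh^+$ on $X^f$. This proves (13) with $K=2$ and
$$\omega_m=\epsilon_{n(m)}+\|J_mz_m-J_{m+1}z_m\| .$$
The last norm vanishes unless $m=2^{n+1}-2$, and it is then at most $6\delta_n$ by (17). Hence $\sum_m\omega_m\le\sum_n(2^n\epsilon_n+6\delta_n)<\infty$, and Lemma 4.1 applies.

By (14) and (17), for $m=2^n-1$ large enough, $x_{t_m}$ is within $\rho_\infty/2$ of $(0,\rho_\infty e_n)$. These points are at mutual distance $\sqrt2\,\rho_\infty$, so $(x_t)$ is not a Cauchy sequence in $L^2$. □

## 5. Conclusions

For convex closed loop problems with a commuting information pattern, the perturbed subgradient algorithm of [BRS07] almost surely produces decision rules which converge in $L^q$ for all $q<2$. They converge in $L^2$ when the expected cost $f_0$ is coercive or the feasible decisions are dominated. No strict convexity and no modification of the algorithm is required.

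The counterexamples show that none of the three structural hypotheses can simply be deleted. They do not show that commutation is necessary for each individual pattern. We leave open the exact description of the patterns for which point (vi) of Theorem 3.1 holds for all convex costs.
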